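# Capacity and multistar bounds for the capacitated vehicle routing problem in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation of the rounded capacity inequalities for the Capacitated Vehicle Routing Problem (CVRP) is strongly NP-hard, and most multistar inequalities are separated heuristically. We show that the strength of these inequalities is nevertheless available in time $2^{\mathrm{polylog}(nQ/\varepsilon)}$, where $n$ is the number of customers, $Q$ the vehicle capacity and $\varepsilon$ a tolerance.

Given a point that violates a rounded capacity inequality by more than $\varepsilon$, our randomized algorithm finds a valid inequality, possibly of another kind, that cuts it off. The same holds for two classes of multistar inequalities with general demands and, with unit demands, for all seven multistar and partial multistar classes of Araque, Hall and Magnanti. For an unlimited fleet and polynomially bounded data, this gives in quasi-polynomial time a lower bound that is at least the corresponding linear programming bound minus any inverse polynomial.

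**Key words.** vehicle routing – valid inequalities – separation – quasi-polynomial algorithms

## 1. Introduction

An instance of the CVRP has a depot $0$, customers $1,\dots,n$ with integer demands $0<q_i\le Q$, and symmetric travel costs $c_{ij}$. One seeks a cheapest collection of routes through the depot, each of demand at most $Q$, that visits every customer once. The number of routes is unrestricted. Let $x_{ij}$ count the traversals of edge $ij$. The *CVRP polytope* is the convex hull of the feasible vectors $x$. These satisfy, for all customers $i,j$,

$$x\ge0,\qquad x(\delta(\{i\}))=2,\qquad x_{ij}=0\ \text{ if } q_i+q_j>Q. \tag{1}$$

For a customer set $N$, let $\bar N$ be the other customers, $E(N)$ the edges inside $N$, and $E(N:S)$ the edges between $N$ and $S$. Put $k(N)=\lceil q(N)/Q\rceil$. The *rounded capacity* (RC) and *generalized large multistar* (GLM) inequalities are

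$$x(E(N))\le |N|-k(N), \tag{2}$$

$$Qx(E(N))+\sum_{j\in\bar N}q_jx(E(N:\{j\}))\le Q|N|-q(N). \tag{3}$$

For $S\subseteq\bar N$ with $\Delta=q(N\cup S)\bmod Q\neq0$, we also consider

$$\Delta x(E(N))+\sum_{j\in S}\min\{q_j,\Delta\}\,x(E(N:\{j\}))\le\Delta(|N|-k(N\cup S))+\sum_{j\in S}\min\{q_j,\Delta\}. \tag{4}$$

With unit demands, (3) and (4) are the *large* and *small multistar* inequalities of [2]. That paper has five further classes for unit demands. The *intermediate multistar* inequalities, with $\Delta=|N|\bmod(Q-2)\ne0$, are

$$(\Delta+2)x(E(N))+x(E(N:\bar N))\le(\Delta+2)|N|-\Delta\lceil |N|/(Q-2)\rceil. \tag{5}$$

The four kinds of *partial multistar* inequalities have a set $C\subset N$ of connectors and read

$$\lambda x(E(N))+x(E(C:\bar N))\le\lambda(|N|-k(N))+\mu. \tag{6}$$

Here $(|C|,\,|N|\bmod Q,\,\lambda,\,\mu)$ is $(1,0,2,0)$ with $Q\ge3$, or is one of $(2,1,2,2)$, $(3,0,3,0)$, $(3,0,2,1)$ with $Q\ge4$. By the *listed inequalities* we mean (2)–(4), together with (5) and (6) when demands are unit.

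Letchford, Eglese and Lysgaard [15] showed that such inequalities can give good bounds. They could separate (3) exactly, but used heuristics for the homogeneous multistars and for (2). Separation of (2) was later proved strongly NP-hard [7]. This does not settle whether an equally good *bound* is hard to obtain, since a larger class of inequalities may be easier to separate. Our main result addresses that question.

**Theorem 1.** *There is a randomized algorithm that, given an instance, a rational point $x^*$ and $0<\varepsilon<1$, either accepts $x^*$ or returns an inequality that is valid for the CVRP polytope and violated by $x^*$. If $x^*$ violates a listed inequality by more than $\varepsilon$, it returns an inequality with probability at least $1/2$. The running time is $2^{\mathrm{polylog}(nQ/\varepsilon)}$ times a polynomial in the encoding length of $x^*$.*

**Corollary 1.** *Suppose the costs are integers of absolute value at most $c_{\max}$. Let LP be the minimum cost subject to (1) and all listed inequalities. In randomized time $2^{\mathrm{polylog}(nQc_{\max}/\varepsilon)}$ one can compute a number that is always a lower bound on the CVRP optimum and, with probability at least $1/2$, is at least $\mathrm{LP}-\varepsilon$.*

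The time in Theorem 1 is quasi-polynomial in $n$ whenever $Q$ and $1/\varepsilon$ are. The costs need not be metric, and neither the number of routes nor their length is bounded.

Section 2 reviews earlier work. Section 3 reduces both results to a theorem about flows modulo $Q$. Section 4 reduces that theorem to a search problem, which is solved in Section 5. Section 6 concludes.

## 2. Previous work

### 2.1. Separation

The multistar classes originate in [2] and were extended to general demands in [1, 15]. Separation heuristics are given in [15, 19]; for recent work on (2), see [18]. Exact polynomial separation of (2) is possible in special cases:

- for $Q=2$, by the method of Padberg and Rao [21];
- for a fixed prime power $Q$, by congruency-constrained submodular minimization [20];
- for bounded $k(\{1,\dots,n\})$, by enumerating near-minimum cuts [13].

Letchford and Salazar-González [16, 17] gave pseudo-polynomial relaxations that imply the knapsack large multistar inequalities. We know of no earlier relaxation, solvable in quasi-polynomial time, that implies (2) to within a small tolerance for general $Q$.

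Passing to a larger class is a familiar idea [11, 14], as is running the ellipsoid method with an incomplete oracle [5]. Closest in spirit is the work of Bazzi, Fiorini, Huang and Svensson [3]. They used Karchmer–Wigderson games [12] to build quasi-polynomial formulations that approximately imply the knapsack cover inequalities. A single formulation of that size cannot work here. With unit demands and $Q=2$, the inequalities (2) describe the matching polytope, whose linear formulations are exponential even at inverse polynomial accuracy [4, 24]. Our formulations therefore depend on $x^*$.

We also use the lifting of Sherali and Adams [25], the tree rounding of Garg, Konjevod and Ravi [9], and a bucketing idea from the junction tree method [6].

### 2.2. Three results that we use

**Fact 1** (Räcke [23]). *Given positive capacities on the complete graph on $V$, one can list in polynomial time spanning trees such that, for every $U\subset V$, some listed tree $T$ satisfies*
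$$\sum_{t\in T\cap\delta(U)}\mathrm{cap}(\delta(V_t))=O(\log|V|)\,\mathrm{cap}(\delta(U)),$$
*where $V_t$ is a component of $T-t$.*

**Fact 2** (Räcke [22]). *Every connected capacitated graph on $V$ has a laminar family of vertex sets with the following property. Any multicommodity demand that obeys the cut conditions for these sets can be routed with congestion $O(\log^3|V|)$.*

**Fact 3** (Frank and Tardos [8]). *Given a rational point and an integer $\lambda$, one can find in polynomial time a point that satisfies exactly the same inequalities of encoding length at most $\lambda$, and whose own encoding length is polynomial in $\lambda$ and the dimension.*

## 3. Reduction to modular flows

A *test* for a polytope is a randomized algorithm that accepts a given point, or rejects it and returns a violated valid inequality. The encoding length of that inequality must be bounded independently of the point. Rejection probabilities can be raised by repetition, and we do this without comment.

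**Lemma 1.** *Suppose we have a test and an explicit list of valid inequalities, including bounds, for a polytope in $D$ variables $(X,Y)$. Let all these inequalities, and those the test returns, have encoding length at most $\lambda$. Given $X$, polynomial time and polynomially many calls suffice to find one of the following:*

- *a point $(X,Y)$ that satisfies the list and is accepted;*
- *an inequality of length $\lambda D^{O(1)}$ that is valid for the projection and violated by $X$.*

*Proof.* Run the ellipsoid method [11] with $X$ fixed, and stop if a point is accepted. Otherwise the run is also a correct run for the polytope defined by the list and the returned inequalities. That polytope therefore has no point over $X$. A basic solution of the Farkas system gives the inequality, and Cramer's rule bounds its length independently of $X$. ∎

Consider a digraph $(V,A)$ with weights $g_a\in\{0,\dots,Q\}$ and integer supplies $b_v$ of sum zero. The *divergence* of an arc set at $v$ is its weight leaving $v$ minus its weight entering $v$. A *modular flow* is a set $Z\subseteq A$ whose divergence is congruent to $b$ modulo $Q$.

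For $U\subset V$ with $\Delta=b(U)\bmod Q\ne0$, let
$$\pi(g)=\min\left\{\frac{\bar g}{\Delta},\frac{Q-\bar g}{Q-\Delta}\right\},\qquad \bar g=g\bmod Q.$$
This is Gomory's mixed-integer function. It is subadditive [10] and $\pi(\Delta)=1$. Hence incidence vectors of modular flows satisfy

$$\sum_{a\in\delta^+(U)}\pi(g_a)z_a+\sum_{a\in\delta^-(U)}\pi(-g_a)z_a\ge1. \tag{7}$$

These are close relatives of the extended capacity cuts of [26]. Complementing $U$ gives the same inequality.

**Theorem 2.** *Let $s=\max\{|V|,|A|,Q\}$. The convex hull of the modular flows has a test that rejects, with probability at least $1/2$, every point violating some inequality (7) by more than $\varepsilon$. Its running time is $2^{\mathrm{polylog}(s/\varepsilon)}$ times a polynomial in the encoding length of the point.*

*Proof of Theorem 1 from Theorem 2.* We may rescale $\varepsilon$ by a polynomial in $Q$. Check (1) directly and (3) by [15, Theorem 7]. This also covers (2) when $Q$ divides $q(N)$. Write $y(N)=|N|-x(E(N))$.

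*Inequalities (2) and (4).* Form a digraph whose vertices are the depot, the customers, and the *visits* $(h,j,l)$. Such a visit means that customer $j$ comes between $h$ and $l$.

- *Route arcs* join compatible consecutive visits, and join the depot to first visits and last visits to the depot. There is one for each load $\ell\in\{0,\dots,Q\}$, with weight $\ell$.
- A *feed arc* of weight $q_j$ goes from $j$ to each of its visits.

Customer $j$ has supply $q_j$, visits have supply zero, and the depot absorbs the total. Viewing vehicles as collecting demand, every CVRP solution gives a modular flow.

Its incidence vector satisfies the following linear equations. Each customer uses one feed arc. At each visit, the incoming route mass, outgoing route mass and feed mass agree. The divergence is exactly $b$. Finally, $x_{ij}$ is the mass of the route arcs traversing $ij$. By Lemma 1, we either reject $x=x^*$ or extend it to an accepted $z\ge 0$ satisfying these equations.

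Let $U$ consist of $N\cup S$, the visits of $N$, and those visits of $S$ that have a neighbour in $N$. For $j\in S$, let $u_j$ and $d_j$ be the masses of its visits with no neighbour and two neighbours in $N$. Then $x(E(N:\{j\}))=1-u_j+d_j$.

Let $y'$ be the route mass leaving $U$, which equals the route mass entering $U$. It is the mass of the visits in $U$ minus the route mass inside $U$, so $y'\le y(N)-\sum_S d_j$. Conservation gives
$$Qy'+\sum_Sq_ju_j-q(N\cup S)=\sum_{\text{route arcs out}}(Q-\ell)z_a+\sum_{\text{route arcs in}}\ell z_a .$$
Now $(Q-\Delta)\pi(\ell)\le Q-\ell$ and $(Q-\Delta)\pi(-\ell)\le\ell$. Also $q_j+(Q-\Delta)\pi(q_j)=Q\min\{1,q_j/\Delta\}$. So if (7) holds within $\varepsilon$, then
$$y'+\sum_S\min\{1,q_j/\Delta\}u_j\ge k(N\cup S)-\varepsilon .$$
This gives (4) within $Q\varepsilon$, and (2) when $S=\emptyset$. With $\varepsilon=0$ it proves that (4) is valid.

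*Inequalities (5).* Redirect to the depot the feed arc of every visit adjacent to the depot. Loads are now at most $Q-2$, and we use this as the modulus. The same calculation with $S=\emptyset$ gives
$$y(N)+x(E(\{0\}:N))/\Delta\ge\lceil|N|/(Q-2)\rceil-\varepsilon.$$
By the degree equations, this is (5) within $Q\varepsilon$.

*Inequalities (6).* Fix $C$. By Lemma 1, we either reject $x^*$ or write it as a convex combination of points that satisfy (1), are integral on the edges at $C$, and pass the test for (2).

At such a point let $\alpha=x(E(C:\bar N))$, and let $d$ connectors have both edges going to $\bar N$. Delete these from $N$, and add the neighbours in $\bar N$ of the other connectors. Applying (2) to the resulting set gives
$$y(N)\ge d+\lceil(|N|+\alpha-3d)/Q\rceil-\varepsilon .$$
Checking the pairs with $\max\{0,\alpha-|C|\}\le d\le\alpha/2$ gives (6) within $3\varepsilon$, as in [15, Theorem 4]. ∎

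*Proof of Corollary 1.* For an integer $t$, the ellipsoid method either proves that the optimum exceeds $t$ or finds an accepted point of cost at most $t$. Binary search gives a lower bound $t$ and an accepted $x$ with $cx\le t$.

Each listed inequality has non-negative coefficients on customer edges only, and an integer right-hand side. If that side is zero, validity shows that the inequality follows from (1). Let $x^0$ be the solution with one route per customer. With high probability, $(x+\varepsilon x^0)/(1+\varepsilon)$ satisfies all listed inequalities exactly. Its cost is at most $t+4nc_{\max}\varepsilon$. Now rescale $\varepsilon$. ∎

## 4. From separation to search

We turn to Theorem 2. We may assume that $s$ is large. Put $L=\lceil\log s\rceil^5$, and let "poly" denote a polynomial in $L$.

Delete loops and arcs of weight $0$ or $Q$. If $g_a>Q/2$, reverse $a$ and give it weight $Q-g_a$. Let $\kappa=O(\log^3s)$ be an integer at least twice the congestion in Fact 2, and multiply $Q$, $g$ and $b$ by $\kappa|V|^2$. None of this changes (7). The numbers of vertices and arcs, and the total flows, will all be less than $2^L$.

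Let $z$ be the given point, which we may take to lie in the unit cube. Fix a set $U$ for which (7) is violated by more than $\varepsilon$. **The set $U$ is used only in the analysis.** Write its inequality as $\gamma z\ge1$. An arc *crosses* if it has exactly one end in $U$. Note that $\gamma_a\ge g_a/Q$ on crossing arcs.

### 4.1. Removing the modulus

Give each vertex pair capacity $1+\sum g_az_a$, summed over the arcs joining the pair. Then $\mathrm{cap}(\delta(U))\le2Q$. We treat each tree $T$ from Fact 1 in turn.

For $t\in T$, let $b_t$ be a residue of $b(V_t)$ of least absolute value. The inequality $\sum_{a\in\delta(V_t)}g_az_a\ge|b_t|$ is valid, so we may assume that it holds. Let $w^0$ be the flow on $T$ that sends $b_t$ out of each $V_t$, and let $\beta$ be its divergence. Then $\beta\equiv b$, and for one of the trees

$$w^0(\delta(U))=O(Q\log s). \tag{8}$$

We regard an arc of weight or flow $g$ as $g$ parallel *units*. For each ordered vertex pair, add $2s$ new arcs of weight $Q$, called *ties*. Put $\gamma_a=0$ on ties, and call the original arcs *real*.

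A *solution* is a set $Z$ of real arcs and ties that has divergence exactly $\beta$ and has a *certificate*. A certificate gives, for each tie in $Z$, $Q/\kappa$ undirected paths joining its ends. The paths consist of units of $w^0$ and of real arcs in $Z$, and no unit is used twice in the whole certificate.

**Lemma 2.** *Every modular flow can be extended by ties to a solution.*

*Proof.* Write its divergence as $\beta+Qf$, so that $\sum_v|f_v|\le2s$. In the undirected graph formed by its units and those of $w^0$, every vertex set $V'$ has at least $Q|f(V')|$ boundary units.

Apply Fact 2 to each component. Working upwards through the laminar family, match positive with negative units of $f$ whenever possible. Exactly $|f(V')|$ pairs have one end in a member $V'$. Hence $2Q/\kappa$ can be routed between all pairs simultaneously, within the capacities.

Rounding down a path decomposition loses at most $|V|^2\le Q/\kappa$ per pair. Add one tie for each pair, directed so as to cancel $f$. ∎

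Let $P$ be the convex hull of the solutions. By Lemmas 1 and 2, it suffices to construct a test for $P$ that rejects every $X$ with $\gamma X<1-\varepsilon$, assuming (8).

### 4.2. Lifts

A *record* of a solution $Z$ is a table of $2^{\rm poly}$ cells, each holding poly bits. It contains the indicator bits $Z_a$, a certificate, and further information specified later. It may be random, and it need not be efficiently computable. An *event* prescribes the contents of at most $d$ cells, where $d$ is a sufficiently large polynomial in $L$.

A *lift* of $X$ assigns a number $\Pr[\mathcal E]\ge0$ to each event, subject to the following linear conditions.

- For each set of at most $d$ cells these numbers form a distribution, and the distributions agree on common cells.
- $\Pr[Z_a=1]=X_a$ for every arc $a$.
- The *axioms* hold. These are $2^{\rm poly}$ explicit linear constraints that are true for the record of every solution. They never mention $U$.

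We state the axioms that involve sums or averages. We leave implicit those that give probability zero to local format errors. For example, pointers must agree, consecutive vertices of a stored walk must be joined by the stored unit, and a stored unit of $a$ requires $Z_a=1$.

A lift is thus a feasible point of a linear program of size $2^{\rm poly}$. It need not come from a true distribution. However, sums of functions of at most $d$ cells have expectations, and pointwise inequalities on at most $d$ cells remain true in expectation. For an event $\mathcal E$ of positive probability on fewer than $d$ cells, let $X^{\mathcal E}$ be the vector of conditional probabilities of the bits $Z_a$.

A *search* is a possibly randomized decision tree that reads poly cells and may depend on $U$. An arc or walk is an *exit* if it starts in $U$ and ends outside, and an *entry* in the opposite case. Walks are stored as arrays, with membership bits for arcs. If a stored walk is an exit, binary search finds an exit unit on it in $O(L)$ reads.

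Call an arc *large* if it crosses and either is a tie or has $\gamma_a\ge1/2$. Let $F$ be the set of large arcs with $X_a=1$. Let $\eta(X)$ be the sum of $X_a$ over the other large arcs. A search *succeeds* if it reads that one of these other large arcs belongs to $Z$.

**Proposition 1.** *Let $B=L^{19}$. There is a randomized procedure, taking time $2^{\rm poly}$, that requests a sequence of lifts of a given $X$. Suppose that (8) holds and $\gamma X<1$. However the requests are met, with probability $2^{-\rm poly}$ one of the lifts admits a search whose success probability $\theta$ satisfies*

$$B\theta\ge\max\{1-\gamma X,\ \eta(X)\}. \tag{9}$$

The procedure's records may be defined only for solutions containing a set of arcs on which $X$ equals one. This is harmless. An inequality valid on that face extends to $P$ by adding a large multiple of the sum of the corresponding terms $1-X_a$.

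### 4.3. The test

*Proof of Theorem 2 from Proposition 1.* We define tests $T_0,T_1,\dots$ for $P$. Test $T_i$ checks the bounds on $X$ and runs the procedure $2^{\rm poly}$ times. It meets each request by Lemma 1. For $i>0$ it also requires every $X^{\mathcal E}$ to be accepted by $T_{i-1}$. An inequality returned for $X^{\mathcal E}$, multiplied by $\Pr[\mathcal E]$, is a valid linear constraint on the lift. If a request cannot be met, Lemma 1 supplies an inequality and $X$ is rejected.

Call $X$ *$i$-bad* if
$$1-\gamma X>B(1-1/B)^i\eta(X).$$
We show by induction that $T_i$ rejects $i$-bad points with high probability. Suppose that all requests are met. With high probability some lift admits a search satisfying (9), and we may take the search to be deterministic.

Over its leaves $\mathcal E$, the points $X^{\mathcal E}$ average to $X$. At a successful leaf, one more large arc has value one. Thus the average of $\eta(X^{\mathcal E})$ is at most $\eta(X)-\theta$.

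For $i=0$ this is impossible, because (9) gives $\theta>\eta(X)$. For $i>0$ the average is at most $(1-1/B)\eta(X)$. Some $X^{\mathcal E}$ is then $(i-1)$-bad, and with high probability it would have been rejected.

Since $\eta(X)\le2^L$, every $X$ with $\gamma X<1-\varepsilon$ is $i$-bad for some fixed $i=\mathrm{poly}\cdot\lceil\log(2/\varepsilon)\rceil$.

By Lemma 1, the inequalities returned by $T_i$ have length at most $\lambda_i=2^{(i+1)\mathrm{poly}}$. Each test first replaces its input using Fact 3, with $\lambda_i$ large enough to preserve $i$-badness as well. So $T_i$ makes $2^{(i+1)\mathrm{poly}}$ calls to $T_{i-1}$, on inputs of that length. The total time is $2^{(i+1)^2\mathrm{poly}}$. ∎

## 5. Finding an arc in the cut

It remains to prove Proposition 1. The idea is to maintain an explicit flow that competes with the unknown solution. If this flow sends little out of $U$, comparing the two reveals a large arc. If it sends much, a lift either reveals a large arc or allows us to reroute the flow.

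To *guess* means to choose a string of poly bits at random. We make only poly guesses, so all are correct with probability $2^{-\rm poly}$.

### 5.1. Plans

The procedure first requests a lift whose record contains only $Z$ and its certificate. Each unit points to the certificate path, if any, that contains it. Binary search on the paths of a crossing tie $a$ gives

$$(Q/\kappa)X_a\le\mathbb E[\text{number of crossing units on certificate paths of }a]. \tag{10}$$

Summing and using (8), the crossing ties have total mass $O(\kappa\log s)$. The large real arcs have mass at most 2. Hence $|F|+\eta(X)\le L$, and we can guess $F$.

Let $\beta'$ be $\beta$ minus the divergence of $F$, and put $\rho=\beta'(U)$. Subadditivity gives

$$\pi(\rho)\ge1-\gamma(F)>0. \tag{11}$$

So $\rho\ne0$. Complementing $U$ if necessary, assume $\rho>0$, and guess $\Delta$. The scaling and (8) give $|V|^2\le\rho\le2LQ$.

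An arc outside $F$ is *marked* if it is a tie or $\pi(g_a)\ge1/2$. Marked exits are large. Unmarked exits have $\gamma_a=g_a/\Delta$, because $g_a\le Q/2$. Therefore

$$\sum_{\text{marked exits}}X_a\le L,\qquad\sum_{\text{unmarked exits}}g_aX_a\le\Delta\pi(\rho)\le\rho, \tag{12}$$

where here and below the arcs of $F$ are omitted.

A *plan* is a non-negative integer flow $w$ on the complete digraph on $V$ with divergence $\beta'$. Thus $w(\delta^+(U))-w(\delta^-(U))=\rho$. The units of $Z\setminus F$ and the reversed units of $w$ form a circulation. The record stores a decomposition of it into simple cycles, with pointers from units to their positions.

Call reversed plan units and unmarked units *minor*. By (12),

$$\mathbb E[\text{number of minor exit units}]\le w(\delta^+(U)). \tag{13}$$

**Lemma 3.** *If $w(\delta^+(U))\le L^{16}\rho$, every lift for this record admits a search satisfying (9).*

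*Proof.* Pad each cycle with loops to length $2^L$, and consider its dyadic intervals. Call an interval *neutral* if its ends are on the same side of $U$. An entry has one half that is an entry and one that is neutral, and likewise for exits. The halves of a neutral interval are both neutral, or are an entry and an exit.

From a crossing unit, ascend to the first neutral interval and descend through its other half. This matches entries with exits, and finds a unit's *partner* in $O(L)$ reads. The symmetry of this relation can be checked on $O(L)$ cells, so the lift respects the matching.

Put $M=w(\delta^+(U))$. The search chooses two units uniformly at random:

- one of the $M$ reversed plan units that enter $U$, whose partner it finds;
- one of the at most $LQ$ crossing units that belong to $w^0$ or to real arcs of $F$, if there are any.

It succeeds if the partner is marked. It also succeeds if the partner or the second unit lies on a certificate path of a crossing tie outside $F$. Let $\theta$ be its success probability.

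Call an unmarked exit unit *paired* if its partner is a reversed plan unit. The expected number of paired units is at least $M-w(\delta^-(U))-M\theta=\rho-M\theta$.

Spread $\gamma_a$ evenly over the units of $a$. A paired unit costs $1/\Delta\ge\pi(\rho)/\rho$. Let $\zeta$ be the expected cost of all other crossing units of real arcs outside $F$. By (11),
$$\gamma X\ge\gamma(F)+\pi(\rho)(1-M\theta/\rho)+\zeta\ge1-L^{16}\theta+\zeta .$$
Thus both $1-\gamma X$ and $\zeta$ are at most $L^{16}\theta$.

The large real arcs outside $F$ have no paired units, so their mass is at most $2\zeta$. Now sum (10) over the crossing ties outside $F$. The units counted by $\zeta$ contribute at most $Q\zeta$, the paired units at most $M\theta$, and the remaining units at most $LQ\theta$. Since $M\le2L^{17}Q$,
$$\eta(X)\le2\zeta+(\kappa/Q)(Q\zeta+M\theta+LQ\theta)\le L^{19}\theta. \qquad∎$$

To reach the situation of Lemma 3, we split the plan as $w=w^{\rm old}+w^{\rm new}$ and gradually remove the old part. Let $W$ be the total flow in $w^{\rm old}$.

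**Lemma 4.** *Suppose that $W\ge1$, $w(\delta^+(U))\le2M$ and $\tau=M/L^{16}\ge\rho$. There is a round of computation, requesting one lift, with the following property. Either the lift admits a search with $\theta\ge1/1000$, or with probability $2^{-\rm poly}$ the round returns a plan in which*

- *no entry of $w^{\rm old}$ has increased;*
- *$W$ has been multiplied by at most $1-L^{-4}$;*
- *$w^{\rm new}(\delta^+(U))$ has increased by at most $L^9\tau$.*

*Proof of Proposition 1 from Lemma 4.* Start from any plan of total flow at most $\|\beta'\|_1$. Run one phase for each $M=2^L,2^{L-1},\dots,1$. A phase requests the lift of Lemma 3, declares the whole plan old, and performs rounds until $W=0$ or $L^5$ rounds have been made.

To keep totals bounded, we delete cycles and shortcut paths to single arcs. We do this in the whole plan at the start of a phase, and in the new part after each round. It never increases the flow leaving $U$.

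Suppose a phase starts with $w(\delta^+(U))\le M$. If $M<L^{16}\rho$, Lemma 3 applies. Otherwise Lemma 4 applies throughout the phase. A search with $\theta\ge1/1000$ satisfies (9), since $\eta(X)\le L$. If there is none and the rounds succeed, the phase ends with $W=0$ and $w(\delta^+(U))\le L^{14}\tau\le M/2$. ∎

The rest of this section proves Lemma 4. To *push* a circulation means to subtract its reversed plan arcs from the plan and add its other arcs to $w^{\rm new}$. It suffices to compute capacities $u_e\in[0,\infty]$ such that

$$u(\delta^+(U))\le20L^8\tau, \tag{14}$$

and such that some fractional plan, with old part at most $w^{\rm old}$ and new part at most $w^{\rm new}+u$, has old total at most $(1-L^{-4})W$. Indeed, rounding $u$ up adds at most $|V|^2\le\tau$ to the cut, and a minimum-cost flow computation then gives the required plan.

Put $r_a=3L\tau$ for marked arcs and $r_a=g_a$ for unmarked arcs. By (12),

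$$\sum_{\text{exits}}r_aX_a\le4L^2\tau. \tag{15}$$

### 5.2. Segments

**Lemma 5.** *Consider a collection of simple paths. In a move we name a marked arc, each path using it is split by deleting it, and an adversary keeps one of the two parts. We can ensure that every marked arc lies on fewer than $\tau$ paths in at most $5mL/\tau$ moves, where $m$ is the number of paths that are ever split.*

*Proof.* Call a marked arc heavy if it lies on at least $\tau$ paths. On a path with $h$ heavy arcs, call the $i$th one central if $(h+1)/4\le i\le3(h+1)/4$. At least half of them are central. So some heavy arc is central on at least $\tau/2$ paths.

Naming it reduces $\sum\log_2(1+h)$ by at least $\tau/5$, where the sum is over the paths that are ever split. Initially this sum is at most $mL$. ∎

The record for a round is built from the cycles of a solution. Start with each reversed old unit as a *segment*. The subpaths between consecutive segments of a cycle are *gaps*. Repeat the following steps.

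1. Apply Lemma 5 to the gaps twice, once always keeping the first part and once always keeping the last.
2. In each gap containing a named arc, call the part from the first to the last named arc, inclusive, a *bridge*. Absorb the two remaining parts into the adjacent segments.
3. Absorb all other gaps entirely. Set aside any cycle that is thereby absorbed completely, and call it *closed*.
4. Let $m$ be the number of segments, which equals the number of bridges. Stop if $m=0$, or if the $\lceil m/2\rceil$ segments with fewest old units together hold at least $W/(4L)$ of them. Otherwise discard those segments and repeat.

At most $L$ repetitions start with any segments, so fewer than $W/4$ old units are discarded. On termination the following hold.

- Closed cycles, segments and bridges have no units in common.
- Closed cycles and segments use each marked arc at most $2L\tau$ times, and hold at least $W/(4L)$ old units.
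- The set $J$ of segment ends has at most $20mL/\tau$ vertices.
- At least half of the segments are *rich*, meaning that each holds at least $W/(4Lm)$ old units.

Put $K=L^{20}$. The record continues differently according to whether $m\le KM$. In the lift, one of the two cases has probability at least $1/2$.

### 5.3. Few segments

If $m\le KM$, the record stores a strategy for asking which side of $U$ certain vertices are on. It has one cell for each string of previous answers, so it does not depend on $U$.

The strategy first asks about all of $J$. Each bridge that is not an exit is replaced by one arc with the same ends. Lemma 5 is applied to the other bridges, asking about both ends of each named arc.

If a named arc is an exit, the strategy stops and reports it. Otherwise one of the two parts of each split path is an exit. That part is kept, and the rest is replaced by one arc between vertices on the same side. There are at most $30KML/\tau=30L^{37}$ questions.

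If nothing is reported, the closed cycles, segments and modified bridges form a circulation. The record stores the plan obtained by pushing it. Its old part is at most $w^{\rm old}$ and has total at most $(1-1/(4L))W$. Its new part exceeds $w^{\rm new}$ only in two ways:

- by at most $r_aZ_a$ along each arc $a$;
- along arcs that the answers show not to be exits.

We impose these facts and the divergence equations as axioms, conditional on each complete transcript.

Suppose this case has probability at least $1/2$. Answering the questions according to $U$ is a search. If its success probability is below $1/4$, the truthful transcripts without a report have total probability at least $1/4$. By (15), one of them, $\mathcal E$, has $\sum_{\rm exits}r_aX_a^{\mathcal E}\le16L^2\tau$.

Guess $\mathcal E$. Use the capacities $r_aX_a^{\mathcal E}$, and infinite capacity on the arcs shown not to be exits. Then (14) holds, and the conditional mean of the stored plan is the required fractional plan.

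### 5.4. Many segments

Now let $m>KM$. Give each cycle an independent exponential arrival time of mean one. Let $H$ be the union of the cycles that arrive by time $\xi=4000L^2/\tau$. Call a segment *finished* if its ends lie in the same component of $H$.

**Lemma 6.** *The expected number of unfinished segments is at most $m/100$.*

*Proof.* At each time, charge every unfinished segment to its end in the component with fewer vertices, breaking ties arbitrarily. Suppose $d_v$ segments are charged to $v$. They lie on at least $d_v/2$ cycles, none of which has arrived. The arrival of any of them doubles the component of $v$, which can happen at most $L$ times.

So the time integral of $\mathbb E d_v$ is at most $2L$. The number of unfinished segments never increases, so its expectation at time $\xi$ is at most $2L|J|/\xi\le m/100$. ∎

Each component of $H$ has an Euler tour. Place a *token* on the tour at each end of each finished segment. A tour with at most $\lceil m/K\rceil$ tokens is a single *short piece*, with a fixed starting vertex. Cut every other tour into as few *long pieces* as possible, each with at most $\lceil m/K\rceil$ tokens. There are at most $4K$ long pieces.

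A piece contains an arborescence directed from its first vertex and one directed to its last vertex, both spanning its vertices. We replace each by an arborescence of depth at most $L$. Its arcs, called *links*, stand for paths of the original, and each original arc lies on at most $L$ of these paths.

To do this, take a subtree whose top vertex has parent $v$, and link a centroid of the subtree to $v$. Delete the centroid and recurse on the components. Begin with the subtrees below the root.

Each token now has two *chains* of links, one from the first vertex of its piece and one to the last. We write a chain as a sequence
$$(\text{origin},\ \text{direction},\ \text{root},\ \dots,\ \text{vertex of the token}).$$
The *origin* is the starting vertex for a short piece, and the symbol $*$ for a long piece. The root of a chain with origin $*$ is a *station*. The prefixes of all possible sequences are the *nodes* of a forest of depth at most $L+2$ and size $2^{\rm poly}$. Let $p_\nu$ be the probability in the lift that node $\nu$ is a prefix of some token's chain. This does not increase from a node to its children.

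The *type* of a finished segment is a pair $(o,o')$. Here $o$ is the chain leading to its first vertex and $o'$ is the chain leading from its last vertex. Let $\psi_{oo'}$ be the expected sum of the incidence vectors of the segments of this type.

The record stores all these objects and counts, with $4K$ slots for long pieces and one path for the last link of each occurring node. Let $\Pr_t$ denote the probability that $m>KM$ and a uniformly random segment $t$ has a given property. For an arc $a$ of the circulation, let $N_a$ be its number of units and $h_a$ the number of pieces containing it. The axioms are as follows.

- **(A1)** $\Pr_t[\text{rich}]\ge\frac12\Pr[m>KM]$ and $\Pr_t[\text{unfinished}]\le1/100$.
- **(A2)** $\Pr_t[a\text{ is on }t\text{ or the next bridge}]\le\mathbb EN_a/(KM)$.
- **(A3)** $\Pr_t[t\text{ starts at }v]=\Pr_t[\text{the next bridge ends at }v]$. The expected numbers of long pieces starting and ending at $v$ are equal.
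- **(A4)** $\mathbb Eh_a\le\xi\,\mathbb EN_a$, and $\mathbb Eh_a\le4KX_a$ for marked $a$. Also $\mathbb E h_a$ is at least the sum of the membership probabilities of $a$ in the slots.
- **(A5)** The $\Pr_t$-probability that a token of $t$ is on a piece containing $a$ is at most $(2/K)\mathbb Eh_a$. The same bound holds for long pieces with prescribed ends, with their number in place of $h_a$.
- **(A6)** The expected number of nodes whose last link uses $a$ is at most $2L\,\mathbb Eh_a$. The expected number of nodes $(*,\text{direction},\text{root})$ is at most $8K$.
- **(A7)** $\psi_{oo'}$ is a flow between the two token vertices. Its total on old arcs is at least $\frac{W}{4L}\Pr_t[t\text{ is rich and of type }(o,o')]$.
- **(A8)** Summed over all types, $\psi(a)\le r_aX_a$, and $\psi(e)\le w_e$ on reversed plan arcs. Summed over the types having $\nu$ as a prefix of $o$ or $o'$, $\psi(e)\le p_\nu w_e$.

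Old and new plan arcs are treated as distinct. Call a type *good* if none of its links is an exit and, when its origin is $*$, its two stations are on the same side of $U$.

**Lemma 7.** *Suppose that $\Pr[m>KM]\ge1/2$ and no search succeeds with probability $1/1000$. Then the flows of good types have total at least $W/(20L)$ on old arcs.*

*Proof.* Choose $t$ at random. Apply binary search to every exit among $t$, its next bridge, the long pieces, and the link paths in the four chains of its tokens. Let $\theta<1/1000$ be the probability of finding a marked exit. Every other unit found is minor, and by (13) the expected number of minor exit units is at most $2M$.

Call a walk *mixed* if it is an entry or an exit. By (A2), $t$ is an exit with probability at most $\theta+2/K$, and so is its next bridge. By (A3), $t$ is therefore mixed with probability at most $3(\theta+2/K)$.

By (A4) and (A5), one of the four chains contains an exit link with probability at most $\theta+4\xi M/K$.

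The expected number of long pieces that are exits is at most $4K\theta+2\xi M$. By (A3), the same holds for entries. By (A5), a token of $t$ is on a mixed piece with probability at most $16\theta+8\xi M/K$.

Since $\xi M/K=4000/L^2$, these three probabilities sum to less than $0.03$. Suppose $t$ is finished and none of the three events occurs. Then each token is on the same side as both ends of its piece, and the two tokens are on the same side. So the type is good.

By (A1), $t$ is rich and of good type with probability at least $1/5$. Now apply (A7). ∎

### 5.5. Rounding

We now compute $u$, following [9]. A *draw* from origin $v$ keeps the node $v$. It keeps each child $\nu'$ of a kept node $\nu$ independently with probability $p_{\nu'}/p_\nu$.

For each origin $v$ and each $j=0,\dots,2L$, *activate* $(v,j)$ independently with probability $2^{-j}p_v$. For an active pair, make $2^jL^3$ independent draws from $v$.

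Initially give each arc $a$ capacity $\sum\psi_{oo'}(a)$. Each time a node $\nu$ is kept, add
$$\frac1{L^3p_\nu}\sum_{(o,o'):\ \nu\in\{o,o'\}}\psi_{oo'}(a).$$
By (A8) and (15), the expected capacity leaving $U$ is at most $(4L+3)\cdot 4L^2\tau\le20L^3\tau$.

Binary search on link paths, with (A4), (A6), (12) and (13), shows that the sum of $p_\nu$ over nodes ending in an exit link is at most $2L(4KL+2\xi M)$. So the expected numbers of kept exit links and kept stations are both poly. By Markov's inequality, with probability at least $1-3L^{-5}$ both numbers are poly and (14) holds.

Guess the kept exit links and the sides of the kept stations. Give infinite capacity to all other kept links, and to all arcs between kept stations on the same side. This does not affect (14).

It remains to exhibit the fractional plan. Keep only the good types, and among those with origin $*$, only the ones on the better side of $U$. They carry at least $W/(40L)$ on old arcs. Decompose their flows into simple paths and cycles. If the cycles carry half of this amount, push them; this is feasible by (A8). So assume that the paths carry at least $W/(80L)$ on old arcs.

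Fix an origin $v$. Repeatedly choose a plan arc $e$ that maximizes
$$\phi=\frac{\text{flow on }e\text{ of the unassigned paths with origin }v}{p_vw_e},$$
and assign those paths to $e$ as their *pivot*. Paths without plan arcs are dropped. The values $\phi$ are non-increasing, and at most 1 by (A8).

Put the paths in *class* $j$ if $2^{-j-1}<\phi\le2^{-j}$. The paths of class $j$ then put at most $2^{-j}p_vw_e$ on every plan arc $e$. The classes $j>2L$ carry at most $2^{-L}W$ on old arcs, summed over all origins, and we drop them.

Split each remaining path at the tail of its pivot. Suppose the path has value $f$, type $(o,o')$, origin $v$ and class $j$. Give its first half weight $f/(L^3p_o)$ for each draw of $(v,j)$ that keeps $o$. Weight its second half likewise, using $o'$. Each half has expected weight $f$. Conditional on activation, its expected weight is $2^jf/p_v$.

**Lemma 8.** *Condition on $(v,j)$ being active, and take any set of paths with origin $v$ and class $j$ that all use a plan arc $e$. For $t\ge1/4$, the total weight of their first halves differs from its mean by $tw_e$ or more with probability at most $2\exp(-tL^2/200)$. The same holds for second halves.*

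*Proof.* For one draw, let $Y_\nu$ be the contribution of node $\nu$ and its descendants, in units of $w_e/L^3$, conditional on keeping $\nu$. By (A8), $\mathbb EY_\nu\le1$.

Let $h=L+2$, $\lambda_0=\pm1/(100h)$ and $\lambda_{i+1}=\lambda_i+\lambda_i^2$. We have $\exp(x)\le1+x+x^2$ for $|x|\le1$, and the children are kept independently. Induction therefore gives
$$\ln\mathbb E\exp(\lambda_0Y_\nu)\le\lambda_i\,\mathbb EY_\nu$$
for nodes of height at most $i$. Moreover $\lambda_h\le\lambda_0+|\lambda_0|/25$.

The sum over the independent draws has mean at most $L^3$. Markov's inequality bounds each tail by $\exp(-|\lambda_0|L^3(t-1/25))$. ∎

Apply Lemma 8 with $t=1/4$ to two sets for each plan arc $e$: all paths of the class that use $e$, and those with pivot $e$. The mean weight is at most $w_e$ in both cases. In the second case it exceeds $w_e/2$, if the set is non-empty.

Discard an active pair $(v,j)$ if any of these deviations occurs. This has probability $2^{-\Omega(L^2)}$. The tail bounds and the Cauchy–Schwarz inequality show that the expected flow lost on old arcs is $2^{-\Omega(L^2)}W$ in all.

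For a surviving pair, the first and second halves at each pivot $e$ both have total weight in $[w_e/4,\,5w_e/4]$. Scale down the heavier side, by a factor of at least $1/5$, so that they balance.

Close up the resulting flow along the kept chains. For origin $*$, also use the arcs between stations. All these arcs have infinite capacity. We obtain a circulation $\chi_{vj}$ with $\chi_{vj}(e)\le\frac52w_e$ on every plan arc.

Let $\chi=\sum\chi_{vj}$. It respects the capacities $u$ on the arcs that are not reversed plan arcs, and its expected flow on old arcs is at least $W/(500L)$. On each plan arc it is a sum of independent terms, with total mean at most $w_e$. By Chernoff's bound, $\chi(e)\le L^2w_e$ for all $e$, except with probability $2^{-\Omega(L^2)}$.

Outside that event we can push $\chi/L^2$. The amount of old flow removed lies in $[0,W]$ and has expectation at least $W/(600L^3)$. It is therefore at least $W/L^4$ with probability at least $L^{-4}$. This exceeds the probability $3L^{-5}$ lost earlier.

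The round guesses whether to follow Section 5.3 or Section 5.5. This completes the proof of Lemma 4, and hence of Proposition 1, Theorems 1 and 2, and Corollary 1. ∎

## 6. Conclusion

For polynomially bounded data, the NP-hardness of separating rounded capacity inequalities does not prevent a quasi-polynomial algorithm from matching their bound to inverse polynomial accuracy. The multistar classes (3)–(6) can be included within the same time bound. The algorithm is of theoretical interest only: its exponents are large, and its cutting planes have no simple description.

Three questions remain open.

- Can the running time be made polynomial in $n$, $Q$ and $1/\varepsilon$?
- Can it be made quasi-polynomial in the encoding length of $Q$, rather than in its value?
- Does the result extend to every inequality produced by the polygon procedure of [15], with $k(N)=\lceil q(N)/Q\rceil$?
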